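# A Simple Approximation Algorithm for Placing Uniform-Length Objects in Metric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data placement problem, copies of objects are stored at nodes of limited capacity so as to minimize the total cost of reaching the nearest copies. Baev and Rajaraman gave a polynomial-time 20.5-approximation algorithm for metric costs and uniform-length objects. We give a short proof of their theorem under the same assumptions, with a deterministic algorithm and the factor 10.

Earlier proofs round a solution of a linear programming relaxation. Ours needs no relaxation: it compares directly with an optimal placement, and its only subroutines are Gaussian elimination and minimum-cost bipartite matching. A randomized version attains the same factor in expectation with a single matching computation. Smaller factors are known; the contribution is the simpler proof.

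## 1 Introduction

When the caches of a network answer one another's requests, someone must decide which objects each cache holds. For a single object, this is a facility location question. With many objects, the questions become linked, because a cache slot given to one object is denied to all the others.

Baev and Rajaraman [2, Theorem 3] proved that the resulting *data placement problem*, with metric costs and uniform-length objects, can be approximated within a factor of 20.5 in polynomial time. Their proof has been streamlined several times, but every version known to us solves a linear program and then rounds its solution. This paper proves the theorem without either step.

**Overview of the model.** We work in the model of [2]. Every node has a storage capacity and a demand for each object, and the communication costs form a metric. A request travels to the closest copy of its object. Capacities may not be exceeded, and demands may vary arbitrarily with the node and the object.

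**Overview of our results.** Section 3 gives a deterministic polynomial-time 10-approximation algorithm for uniform-length objects in this model.

Earlier algorithms let a few clients represent their neighbors, and consult the linear program to choose representatives that are served at least as well as the clients they represent. This advice turns out to be unnecessary. If representatives are drawn in proportion to demand, then the expected demand gathered at each client equals its original demand. On average, the representatives are therefore served exactly as well as the clients under *every* fixed placement, including the unknown optimum. With no fractional solution, there is nothing to round, and one bipartite matching produces the placement. A polynomial number of outcomes can stand in for the random choice, which makes the algorithm deterministic.

Section 4, on which the main proof does not depend, extends the factor 10 to nonnegative costs for placing copies. It also shows that the guarantee of Section 3 holds against the value of the linear relaxation, as the guarantee in [2] does.

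**Related work.** The rounding in [2] has six steps, two of which are minimum-cost flow computations. Baev, Rajaraman, and Swamy [3] obtain the factor 10 by clustering, passing to a half-integral solution, and then clustering and rounding again. Swamy [13] improves this to 8 for the matroid median problem, and shows that data placement is a special case. For matroid median, Charikar and Li [6] obtain 9 by filtering the clients, bundling the fractional facilities, pairing the bundles, and rounding dependently. Krishnaswamy, Li, and Sandeep [11] obtain 7.081 by iterative rounding. Algorithms without linear programming are known for hierarchical networks [10] and for demands that do not depend on the object (see the account in [7]). We know of no earlier one with a constant factor for the general problem.

The closest work is that of Etesami [7], who obtains the factor $1+2e\approx 6.44$. The geometric part of our proof appears there: disjoint balls are selected separately for each object and each distance scale, intersecting balls of different scales are linked, and a chain of links leads to a nearby copy. Our Lemmas 3.2 and 3.3 are integral versions of those arguments, phrased for matchings by Fulkerson's encoding of disjoint chains [8]. The proof in [7] also solves the relaxation, ranks the balls by fractional mass, routes that mass as a circulation, and invokes integrality for a convex flow cost. One elementary fact about graphs, Lemma 3.1, lets us drop these four steps. The shifting of radii in [7] serves only to improve the constant, and we do not count its omission as a simplification.

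Lemma 3.1 combines two known ideas. Clustering around random pivots is familiar from Ailon, Charikar, and Newman [1]. Byrka and Aardal [5, Section 7 of the arXiv version] observed that it treats neighboring clients symmetrically, and used this in rounding facility location relaxations; we need a weighted form of their observation. Keeping a distribution small while preserving linear constraints is a derandomization method of Koller and Megiddo [9], also used by Buchbinder and Feldman [4]. What is new here is that these ideas can take the place of the relaxation altogether.

## 2 Problem definition

There is a set $\mathcal N$ of $n$ nodes and a set $\Psi$ of $m$ objects, each of length 1. The function $cost(i,j)$ is a metric on $\mathcal N$, where distinct nodes are allowed to be at distance zero. Node $j$ has demand $d(j,\alpha)\ge0$ for object $\alpha$. Costs and demands are rational, and after scaling we take them to be integers.

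Node $i$ has $Size(i)$ *slots*, each able to hold one object. We may assume that $Size(i)\le m$. A *placement* stores objects in slots so that every object has at least one copy. (If objects without demand need not be stored, delete them first.) We assume that there are at least $m$ slots, since otherwise no placement exists. If $dist_P(j,\alpha)$ denotes the distance from $j$ to the closest copy of $\alpha$ in a placement $P$, then the cost of $P$ is

$$\sum_{j\in\mathcal N}\sum_{\alpha\in\Psi} d(j,\alpha)\, dist_P(j,\alpha).$$

For the analysis, fix an optimal placement $P^*$, and let $\mathrm{OPT}$ be its cost. For a vector $w$ and a set $S$, we write $w(S)=\sum_{v\in S}w(v)$.

## 3 A 10-approximation algorithm for uniform-length objects

The algorithm has three steps.

1. Replace each demand by weighted concentric balls whose radii roughly double.
2. For each object and radius, move the weight onto disjoint balls. Compute a short list of ways to do so, such that on average every ball keeps its weight.
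3. For each member of the list, obtain a placement from a minimum-cost bipartite matching. Return the cheapest of these placements.

THEOREM 1. *The data placement problem with metric costs and uniform-length objects has a deterministic polynomial-time 10-approximation algorithm.*

Sections 3.1 through 3.3 treat the three steps, and Section 3.4 derives the theorem.

### 3.1 Replacing demands by balls

Put $r_k=2^k-1$, and let $L\ge0$ be the least integer such that $r_L$ is at least every distance. A *ball* is a triple $B=(j,\alpha,k)$ with *center* $j\in\mathcal N$, *object* $\alpha\in\Psi$, and *level* $k\in\{0,\dots,L\}$. It contains the nodes at distance at most $r_k$ from $j$, and its *weight* is

$$w(B)=2^k\,d(j,\alpha).$$

Let $G$ be the graph on the balls in which two balls are adjacent if they have the same object, the same level, and a common node. It has $nm(L+1)$ vertices, which is polynomial in the input length.

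Let $X$ be the set of balls that contain no copy of their object in $P^*$. Since distances are integers, $(j,\alpha,k)\in X$ exactly when $2^k\le dist_{P^*}(j,\alpha)$. These powers of two sum to at most $2\,dist_{P^*}(j,\alpha)$, so

$$w(X)\le 2\,\mathrm{OPT}.\tag{3.1}$$

### 3.2 Consolidating weights

A *clustering* of a graph with vertex set $V$ is a map $\pi:V\to V$ produced by some run of the following procedure.

> Start with $R=V$. While $R\neq\emptyset$, choose a *pivot* $v\in R$, set $\pi(u)=v$ for $u=v$ and for every neighbor $u$ of $v$ in $R$, and delete these vertices from $R$.

Thus no two pivots are adjacent, and $\pi(u)$ is either $u$ or a neighbor of $u$. Moving the weight of each vertex $u$ to $\pi(u)$ gives the *load vector* $w_\pi$, where $w_\pi(v)=w(\pi^{-1}(v))$.

We want a clustering of $G$ with $w_\pi(X)\le w(X)$. The next lemma provides one without knowledge of $X$.

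LEMMA 3.1. *Given a graph on $V$ with nonnegative integer vertex weights $w$, one can compute in deterministic polynomial time at most $|V|+1$ clusterings such that $w$ is a convex combination of their load vectors.*

**Proof:** Define the load vector of an unfinished run by putting $\pi(u)=u$ for $u\in R$. This vector is a convex combination of the load vectors of the one-step extensions of the run. Indeed, if $w(R)=0$, then no weight moves and any one extension will do. Otherwise, give the extension with pivot $v$ the coefficient $w(v)/w(R)$. For every edge $uv$ inside $R$, the average weight moved from $u$ to $v$ is then

$$\frac{w(u)\,w(v)}{w(R)}.$$

The same amount moves from $v$ to $u$, so all movements cancel.

Now maintain a list of runs and a convex combination $w=\sum_\pi\lambda_\pi w_\pi$, beginning with the run that has chosen no pivot. In each round, replace every unfinished run by its extensions as above. Then prune the list as in the proof of Carathéodory's theorem. That is, while it has more than $|V|+1$ members, find by Gaussian elimination an integer vector $\mu\ne0$ with $\sum_\pi\mu_\pi=0$ and $\sum_\pi\mu_\pi w_\pi=0$. Subtract from $\lambda$ the largest multiple of $\mu$ that keeps it nonnegative, and discard a run whose coefficient is zero. After $|V|$ rounds, all runs in the list are finished.

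There are $O(|V|^3)$ replacements and eliminations. Each multiplies a common denominator of the coefficients by at most one integer, namely $w(R)$ or an entry of $\mu$. These integers have polynomial length, because all loads are integers between $0$ and $w(V)$. Hence the running time is polynomial. ■

### 3.3 Assigning pivots to slots

Fix a clustering $\pi$ of $G$. In an *assignment*, every pivot $B$ *takes* exactly one of the following items, and no item is taken twice:

- **(a)** a slot at a node of $B$, at price 0;
- **(b)** a pivot of lower level that has the same object and shares a node with $B$, at price 0;
- **(c)** itself, at price $w_\pi(B)$, provided that its level is less than $L$.

An assignment is just a matching that covers the left side of a bipartite graph, with the pivots on the left and the slots and a second copy of the pivots on the right. If one exists, the Hungarian method finds one of least total price in polynomial time [12, Chapter 17]. The next two lemmas translate between assignments and placements.

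LEMMA 3.2. *Given an assignment of price $Z$, store in each taken slot the object of the pivot that takes it. The result is a placement of cost at most $5Z$.*

**Proof:** No slot receives two objects. Call a pivot *served* if it does not take itself. Then $Z$ is the total weight of the balls $B$ for which $\pi(B)$ is not served.

We show by induction on $k$ that if a pivot $(p,\alpha,k)$ is served, then there is a copy of $\alpha$ within $3r_k$ of $p$. This is clear if the pivot takes a slot. Suppose that it takes a pivot $(q,\alpha,\ell)$ with $\ell<k$. The latter cannot also take itself, so it is served. The two balls share a node and $2r_\ell\le r_k$, so there is a copy within $r_k+r_\ell+3r_\ell\le3r_k$ of $p$.

Now fix $j$ and $\alpha$, and let $k$ be the least level for which $\pi(j,\alpha,k)$ is served. It exists because all pivots of level $L$ are served. The center of this pivot is within $2r_k$ of $j$, so there is a copy of $\alpha$ within $5r_k$ of $j$. Meanwhile, the balls $(j,\alpha,\ell)$ with $\ell<k$ contribute $\sum_{\ell<k}2^\ell d(j,\alpha)=r_k\,d(j,\alpha)$ to $Z$. Summing over $j$ and $\alpha$ gives the bound. ■

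LEMMA 3.3. *There is an assignment of price $w_\pi(X)$.*

**Proof:** Let every pivot in $X$ take itself. This is allowed, since a ball of level $L$ contains all nodes and so is not in $X$. The total price of these choices is $w_\pi(X)$.

Let every other pivot *mark* one slot that lies at one of its nodes and holds its object in $P^*$. The pivots that mark a given slot have the same object and a common node. As pivots are not adjacent, their levels are distinct. List them by increasing level, let the first take the slot, and let each of the others take its predecessor in the list. These choices are free, and no item is taken twice. ■

### 3.4 Putting the steps together

Apply Lemma 3.1 to $G$. Since $w(X)$ is a convex combination of the numbers $w_\pi(X)$, some clustering $\pi$ in the list satisfies $w_\pi(X)\le w(X)$. By Lemmas 3.2 and 3.3 and inequality (3.1), a cheapest assignment for this clustering yields a placement of cost at most

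$$5\,w_\pi(X)\;\le\;5\,w(X)\;\le\;10\,\mathrm{OPT}.$$

The algorithm tries every clustering in the list, and so it finds such a placement in polynomial time. This proves Theorem 1. ■

If randomization is acceptable, the list can be dispensed with. Run the clustering procedure once, choosing each pivot from $R$ with probability proportional to its weight (arbitrarily if $w(R)=0$). The first paragraph of the proof of Lemma 3.1 shows that $\mathbf E[w_\pi]=w$. One matching computation then gives expected cost at most $10\,\mathrm{OPT}$.

## 4 Generalizations

The same argument recovers two further guarantees from [2]. Costs remain metric and objects remain of uniform length.

### 4.1 Charging for copies

Suppose that storing $\alpha$ at node $i$ adds $f(i,\alpha)\ge0$ to the objective.

THEOREM 2. *For metric costs, uniform-length objects, and nonnegative storage costs, there is a deterministic polynomial-time 10-approximation algorithm for the sum of the storage and access costs.*

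**Proof:** Charge $f(i,\alpha)$ when a pivot with object $\alpha$ takes a slot at $i$, and charge $5w_\pi(B)$ when $B$ takes itself. By Lemma 3.2, the new price of an assignment bounds the total cost of its placement.

Let $P^*$ now be optimal for the new objective, with storage cost $F$ and access cost $A$. As in (3.1), we have $w(X)\le2A$. The assignment of Lemma 3.3 pays for each copy in $P^*$ at most once, so its price is at most $F+5w_\pi(X)$. For some clustering in the list, this is at most $F+10A$. ■

### 4.2 Comparing with the linear relaxation

A *fractional solution* consists of rational numbers $0\le x(i,j,\alpha)\le y(i,\alpha)\le1$ with $\sum_i x(i,j,\alpha)=1$ and $\sum_\alpha y(i,\alpha)\le Size(i)$. Its *value* is $\sum_{i,j,\alpha}d(j,\alpha)\,cost(i,j)\,x(i,j,\alpha)$.

THEOREM 3. *In the setting of Theorem 1, if there is a fractional solution of value $C$, then the algorithm of Section 3 returns a placement of cost at most $10C$.*

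**Proof:** For $B=(j,\alpha,k)$, let $\varphi(B)=\max\{0,\,1-\sum_{i\in B}y(i,\alpha)\}$. Then

$$\varphi(B)\le\sum_{i:\ cost(i,j)\ge2^k}x(i,j,\alpha).$$

Hence $\varphi$ vanishes at level $L$, and $\sum_Bw(B)\varphi(B)\le2C$. By Lemma 3.1, some clustering $\pi$ in the list has $\sum_Bw_\pi(B)\varphi(B)\le2C$.

Choose a positive integer $N$ such that $Ny$ is integral. Put $Ny(i,\alpha)$ tokens of object $\alpha$ at node $i$, with at most $N$ tokens in each slot. Let each pivot $B$ mark $N(1-\varphi(B))$ distinct tokens of its object at its nodes. For each token, link its slot and the pivots that mark it as in Lemma 3.3. In addition, let each pivot $B$ take itself $N\varphi(B)$ times.

The resulting bipartite multigraph has degree exactly $N$ at every left vertex and at most $N$ at every right vertex. König's theorem states that the edges of a bipartite multigraph of maximum degree $N$ can be partitioned into $N$ matchings [12, Chapter 20]. Here each of these matchings is an assignment, and their average price is $\sum_Bw_\pi(B)\varphi(B)\le2C$. Lemma 3.2 completes the proof. ■

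## 5 Concluding remarks

Baev and Rajaraman asked for simple combinatorial algorithms for data placement, with distributed implementation in mind. The algorithm above removes the linear program, and its clustering step never reads the capacities. It still solves a global matching problem, and it would be interesting to replace that step by a local rule. We have not treated objects of non-uniform length, for which [2] gives a guarantee with enlarged capacities.
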